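\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dz}[1]{\left|#1\right|_{\mathbb Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One-Bit Sigma-Delta modulation on closed manifolds: the critical order for quasi-uniform samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Sigma-Delta modulator on a closed manifold has no boundary through which its last error can leave. On the circle, Graf, Krahmer and Krause-Solberg restored second order accuracy by adding a small constant to the signal, and they asked about higher orders and other manifolds. We determine how far a constant update can go when the sampling set is prescribed. Consider $N$ quasi-uniform points on a closed connected Riemannian manifold of dimension $d$, bits of equal weight, and inputs of amplitude at most $\mu<1$. We show that the critical order is $d+2$. On every such set and for every fixed bandwidth, the error $O(N^{-(d+2)/d})$ is attainable up to a constant shift. With the loss of a power of $\log N$, the bits can be chosen independently of the bandwidth. Conversely, every such set has a perturbation, small relative to its spacing, on which no choice of bits does better in the worst case, once the bandwidth exceeds a constant depending on the manifold. Finally, every fixed higher order becomes attainable after slightly moving $O(\log N)$ of the points, and for the worst sets this number is optimal.
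\end{abstract}

\section{Introduction}

\subsection{One-bit conversion on closed domains}

One-bit quantization represents a function by a sign at each sampling point, in such a way that low-pass filtering of the signs nearly returns the function. In digital halftoning the signs are dots of ink and the filter models the eye. \emph{Sigma-Delta} ($\Sigma\Delta$) \emph{modulation} finds the signs by handing each rounding error on to points that have not been processed yet. A scheme of order $m$ achieves an error of $O(h^m)$ at sample spacing $h$.

On the real line the errors can be handed on forever. On a closed manifold the scheme runs out of points, and what it holds at that moment remains in the reconstruction as a localized defect.

\subsection{Sigma-Delta modulation in mathematical literature}

Stable one-bit schemes of every order on the line are due to Daubechies and DeVore \cite{DD}. Exponential accuracy was obtained in \cite{Gun,DGK}, and planar halftoning was analyzed in \cite{KV}. For finite frames, boundary terms are known to limit higher order schemes under canonical reconstruction \cite{LPY}.

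Graf, Krahmer and Krause-Solberg \cite{GKK} studied $N$ equispaced samples on the circle. They observed that an error of order $N^{-1}$ is unavoidable, because the sum of the bits is an integer. They also showed that this error can be turned into a constant shift of the signal, after which a second order scheme has error $O(N^{-2})$. Their third order scheme \cite{GKK3} needs a non-constant update and further assumptions. Higher orders and general manifolds are the two problems left open in \cite{GKK}.

The closest later work is that of Krahmer and Lupoli \cite{KL} on the two-dimensional torus. By running a second order scheme along a rank-one lattice, they obtain the error $O(N^{-1})$ for a spatially uniform lattice. They obtain $O(N^{-2})$ after a constant update when all samples lie on one fixed closed curve. Maly and Veselovska \cite{MV} treat one-bit quantization of bandlimited data on graphs, by a rounding step that leaves at most as many fractional entries as there are frequencies. We are not aware of earlier results on the attainable order for general closed manifolds.

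\subsection{Our motivation and contribution}

When a closed surface is printed, the dot positions are typically given and all dots carry the same amount of ink. We therefore ask which order a constant update can deliver on an \emph{arbitrary} quasi-uniform set of $N\asymp h^{-d}$ points. The manifold is closed, connected and of dimension $d$, the inputs are bounded by $\mu<1$, and $N$ is large. Our contributions are as follows.

1) We construct a blockwise $\Sigma\Delta$ scheme that has order $d+1$ on every such set and runs in linear time (Theorem~\ref{t:basic}). For $d=1$ this is the order reached in \cite{GKK}.

2) We show that order $d+2$ is attainable on every such set. For fixed bandwidth the error is $O(h^{d+2})$ (Theorem~\ref{t:fixed}). With bits that do not depend on the bandwidth, the same holds up to a power of $\log N$ (Theorem~\ref{t:main}).

3) We show that no higher order can be guaranteed, on any manifold and by any quantizer (Theorem~\ref{t:barrier}). This barrier is met by the Fibonacci, spiral and HEALPix points on the sphere.

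4) We show that moving $O(\log N)$ points by a small fraction of $h$ restores any fixed order (Theorem~\ref{t:repair}). For orders above $d+2$ and the worst sets, $\log N$ is the right number.

The number $d+2$ has the following origin. The obstruction in \cite{GKK} comes from the function $1$, but every smooth function that is integer-valued on the samples creates one, and a constant update removes only the first. Any other such function has a maximum. It can leave its top level within one mesh width only if its second derivatives are of size $h^{-2}$. Hence it obstructs accuracy at the level $N^{-1}h^2\asymp h^{d+2}$ and no earlier. The main work is to turn the absence of an obstruction into an actual choice of bits.

\subsection{Organization of the paper}

Section II fixes the setting. Section III describes the scheme and isolates its remainder. Section IV shows first how much of the remainder must stay and then how to remove the rest. Section V contains examples, and Section VI lists open questions.

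\section{Preliminaries}

\subsection{Meshes and the order of a scheme}

Let $M$ be a closed connected smooth Riemannian manifold of dimension $d\ge1$, with its volume measure normalized to one. Fix $p\in M$, $\mu\in(0,1)$ and $\gamma\in(0,1]$. A finite set $X\subset M$ is an \emph{$(h,\gamma)$-mesh} if every point of $M$ is within distance $h$ of $X$ and distinct points of $X$ are at least $\gamma h$ apart. We write $N=|X|\asymp h^{-d}$.

Positive constants $c,C$ may depend on $M,\gamma,\mu$, and on the order $m$, the bandwidth $K$ and the displacement parameter $\eta$ where these occur. \emph{All statements are for mesh widths that are sufficiently small in terms of these data.} In particular, the normal coordinates we use distort distances by a factor close to one. A closed ball $B(x,\rho)$ with $4h\le\rho\le c$ contains between $c(\rho/h)^d$ and $C(\rho/h)^d$ mesh points.

We identify vectors indexed by points with finitely supported measures, and write $[x]$ for the unit mass at $x$. We put $\ip{e}{\varphi}=\sum_xe_x\varphi(x)$ and call $\ip e1$ the \emph{mass} of $e$. The distance from $t\in\R$ to $\Z$ is $\dz t$. For integers $m\ge d$ let
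\[
\|\varphi\|_{W^m}=\sum_{j=0}^m\int_M|\nabla^j\varphi|,\qquad
\|e\|_{-m}=\sup\{|\ip e\varphi|:\varphi\in C^\infty(M),\ \|\varphi\|_{W^m}\le1\}.
\]
We use two standard estimates \cite[Section 4.3]{BS}. First,
\begin{equation}\label{sob}
\|\varphi\|_{C^k}\le C\|\varphi\|_{W^{d+k}}.
\end{equation}
Second, on a Euclidean ball $B$ of radius $\rho$ there is a polynomial $P$ of degree less than $m$ with
\begin{equation}\label{taylor}
\sup_B|\varphi-P|\le C\rho^{m-d}\int_B|D^m\varphi|.
\end{equation}
In normal coordinates, $|D^m\varphi|\le C\sum_{j\le m}|\nabla^j\varphi|$.

Every $q\in\{\pm1\}^X$ has mass in $N+2\Z$. We call $y\in[-\mu,\mu]^X$ \emph{balanced} if its mass lies in $N+2\Z$ as well. This mass condition can always be met by adding a constant $\delta$ with $|\delta|\le1/N$, which plays the role of the update of \cite{GKK}. Define
\[
E_m(X)=\sup_{y\text{ balanced}}\ \min_{q\in\{\pm1\}^X}\ \frac1N\|y-q\|_{-m}.
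\]
We say that \emph{order $m$ is attainable} if $E_m(X)\le Ch^m$. For equispaced points on the circle, this is the estimate that summation by parts gives when $y-q=\Delta^mu$ with a bounded periodic state $u$. It says that filtering $y-q$ with any kernel $\varphi(t,x)$ produces an error of at most $Ch^m\|\varphi(t,\cdot)\|_{W^m}$ at $t$. For kernels with $\|\varphi(t,\cdot)\|_{W^m}\le CK^m$, this is $O(\lambda^{-m})$ in the oversampling ratio $\lambda=1/(Kh)$, uniformly in $K$.

\subsection{Analog-to-digital conversion on a closed manifold}

Let $V_K$ be the span of the real Laplace eigenfunctions with eigenvalue at most $K^2$, and let $\varphi^K$ be its reproducing kernel. The reconstruction from $y\in\R^X$ is
\[
f_y(t)=\frac1N\sum_{x\in X}y_x\varphi^K(t,x).
\]
For fixed $K$ there are weights $0<\omega_x\le C$ such that
\begin{equation}\label{quad}
\int_Mfg=\frac1N\sum_x\omega_xf(x)g(x),\qquad f,g\in V_K.
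\end{equation}
To see this, let $v_x$ be the volume of the Voronoi cell of $x$. On the span of the products $fg$, the form $\sum_xv_xw(x)w'(x)$ differs from the $L^2$ inner product by $O(h)$. Integration is therefore represented in this form by some $w=1+O(h)$, and we can take $\omega_x=Nv_xw(x)$. In the settings of \cite{GKK,KL} one may take $\omega\equiv1$.

Call $f\in V_K$ \emph{admissible} if $\omega_x(|f(x)|+1/N)\le\mu$ for all $x$. This includes all $f\in V_K$ with $\|f\|_{L^\infty}\le c$. Since $\sum_x\omega_x=N$, there is then $|\delta|\le1/N$ for which $y_x=\omega_x(f(x)+\delta)$ is balanced, and $f_y=f+\delta$ by \eqref{quad}. The weights enter only the input. The bits always have equal weight.

\section{Error analysis for $\Sigma\Delta$ schemes on a closed manifold}

We will run the scheme on several subsets of $X$, so let $Y$ be any $(\ell,\gamma)$-mesh. Put $\rho=L\ell$ with a large constant $L$. Choose a maximal $\rho$-separated subset of $M$ containing $p$, and partition $M$ into its Voronoi cells $Q$, with centers $o_Q$. Join two cells if their centers are at most $2\rho$ apart. This graph is connected, and its degrees are bounded independently of $L$. Fix a spanning tree rooted at the cell of $p$, and let $Q^+$ denote the parent of $Q$.

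The ball $B_Q=B(o_Q,3\rho)$ contains $Q$ and $Q^+$. Let $\mathcal P_Q$ be the space of polynomials of degree less than $m$ in normal coordinates on $B_Q$, and let $s$ be its dimension.

\begin{lemma}\label{l:spread}
Let $Q'\in\{Q,Q^+\}$ and let $L$ be large. For each finitely supported measure $u$ on $Q$ there is a vector $S_{Q,Q'}u$ on $Y\cap Q'$ that agrees with $u$ on $\mathcal P_Q$ and satisfies $\|S_{Q,Q'}u\|_{\ell^\infty}\le CL^{-d}\|u\|_{\ell^1}$. Here $C$ does not depend on $L$.
\end{lemma}

\begin{proof}
The cell $Q'$ contains a coordinate ball of radius $\rho/3$. By scaling and the equivalence of norms on polynomials, each $P\in\mathcal P_Q$ satisfies $|P|\ge c\sup_{B_Q}|P|$ on some ball of radius $c\rho$ in $Q'$. That ball contains at least $cL^d$ points of $Y$. Hence
\[
|\ip uP|\le CL^{-d}\|u\|_{\ell^1}\sum_{x\in Y\cap Q'}|P(x)|,
\]
and the Hahn--Banach theorem gives the vector.
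\end{proof}

The input of the scheme consists of $y\in[-\mu,\mu]^Y$ and a finitely supported measure $e$, which need not live on $Y$. Each cell $Q$ is treated after its children $\tilde Q$, by the recursion
\begin{equation}\label{scheme}
\begin{split}
w_Q&=y|_Q+S_{Q,Q}(e|_Q)+\sum_{\tilde Q}S_{\tilde Q,Q}u_{\tilde Q},\\
q|_Q&=\operatorname{sign}w'_Q,\qquad u_Q=w'_Q-q|_Q,
\end{split}
\end{equation}
with $\operatorname{sign}0=-1$. Here $w'_Q$ is a vertex of the polytope of all $w\in[-1,1]^{Y\cap Q}$ that agree with $w_Q$ on $\mathcal P_Q$. At the root we only require agreement on constants. Passing to a vertex is the rounding device of Beck and Fiala \cite{BF}, used for quantization in \cite{MS,MV}. The vectors $u_Q$ are the state variables.

\begin{proposition}[Error analysis for the $m$-th order scheme]\label{p:scheme}
For each $m\ge d$ there is $L\ge1$ with the following property. Suppose that $e$ has total variation at most $5$ on every ball of radius $L\ell$, and that the mass of $y+e$ lies in $|Y|+2\Z$. Then \eqref{scheme} is well defined, and $q$ has the same mass as $y+e$. Moreover,
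\begin{equation}\label{err}
\|y+e-q-r\|_{-m}\le C\ell^{m-d}
\end{equation}
for a remainder $r$ of mass zero that is supported in $B(p,L\ell)$ and has $\|r\|_{\ell^1}\le C$.
\end{proposition}

\begin{proof}
A vertex has at most $s$ entries different from $\pm1$, so $\|u_Q\|_{\ell^1}\le s$. By induction along the tree and Lemma~\ref{l:spread}, $\|w_Q\|_{\ell^\infty}\le\mu+CL^{-d}$. We fix $L$ so that this is at most $1$. Then all the polytopes are nonempty.

Every step preserves mass. At the root $Q_0$, the mass of $w_{Q_0}$ therefore lies in $|Y\cap Q_0|+2\Z$. All entries of $w'_{Q_0}$ but at most one are $\pm1$, and the last is an odd integer in $[-1,1]$. Thus $q|_{Q_0}=w'_{Q_0}$, and $r=w_{Q_0}-q|_{Q_0}$ has the stated properties.

Summing \eqref{scheme} over the cells gives
\[
y+e-q-r=\sum_Q\big(e|_Q-S_{Q,Q}(e|_Q)\big)+\sum_{Q\ne Q_0}\big((w_Q-w'_Q)+(u_Q-S_{Q,Q^+}u_Q)\big).
\]
The terms indexed by $Q$ are supported in $B_Q$, vanish on $\mathcal P_Q$ and have bounded $\ell^1$ norm. Apply \eqref{taylor} on each $B_Q$. Since these balls have bounded overlap, \eqref{err} follows.
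\end{proof}

For $a\in T_pM$ let $\partial_a$ be the \emph{dipole} $\varphi\mapsto d\varphi_p(a)$. Put $a(r)=\sum_xr_x\exp_p^{-1}x$. Since $r$ has mass zero, Taylor's formula and \eqref{sob} give
\begin{equation}\label{dip}
\|r\|_{-(d+1)}\le C\ell,\qquad |a(r)|\le C\ell,\qquad \|r-\partial_{a(r)}\|_{-(d+2)}\le C\ell^2 .
\end{equation}
We also have $\|\partial_a\|_{-(d+2)}\le C|a|$ for every $a$.

\begin{theorem}[Order $d+1$]\label{t:basic}
Every $(h,\gamma)$-mesh satisfies $E_{d+1}(X)\le Ch^{d+1}$. Once the tree of cells is set up, the bits are computed in $O(N)$ arithmetic operations.
\end{theorem}

\begin{proof}
Use Proposition~\ref{p:scheme} with $Y=X$, $e=0$ and $m=d+1$, together with the first bound in \eqref{dip}. Each cell requires a bounded number of linear programs of bounded size.
\end{proof}

\section{Modification of the $\Sigma\Delta$ schemes}

Raising $m$ in Proposition~\ref{p:scheme} improves everything except the remainder, whose leading part is a dipole at $p$. We begin with a limit on what any modification can achieve.

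\subsection{The barrier at order $d+2$}

The next lemma extends the integrality argument of \cite[Lemma 3]{GKK} from constants to other test functions.

\begin{lemma}\label{l:barrier}
Let $\psi\in V_K$ be nonzero with $\int\psi=0$. Let $X$ be an $(h,\gamma)$-mesh with $\psi(X)\subset\beta\Z$, where $0<\beta\le h$. Let $\hat X$ arise from $X$ by moving $j\le\sqrt N$ points to arbitrary positions. Then $E_m(\hat X)\ge c2^{-j}\beta/N$ for each $m\ge d$. Moreover, there is $f\in V_K$ with $\|f\|_{L^\infty}\le C\beta/N$ such that
\[
\|f+\delta-f_q\|_{L^\infty}\ge c2^{-j}\beta/N\qquad\text{for all }\delta\in\R,\ q\in\{\pm1\}^{\hat X}.
\]
The constants may depend on $\psi$.
\end{lemma}

\begin{proof}
The numbers $\ip q\psi$ lie in at most $2^j$ cosets of $\beta\Z$. Choose $t\in[0,\beta]$ at distance at least $2^{-j-1}\beta$ from these cosets. For $f=t\psi/(N\int\psi^2)$ we have
\[
\int_M(f+\delta-f_q)\psi=\frac{t-\ip q\psi}{N},
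\]
which proves the second claim.

For the first claim, note that the sets $\{\psi\le0\}$ and $\{\psi\ge\frac12\max\psi\}$ each contain at least $cN$ points of $X$. So there are $x,x'\in\hat X$ with $\psi(x)-\psi(x')\ge c$. Take the constant input $0$ or $1/N$, whichever is balanced. Add $\alpha([x]-[x'])$, with $0\le\alpha\le C\beta$ chosen so that the result $y$ satisfies $\ip y\psi\in t+\beta\Z$. Then $y$ is balanced, and $|\ip{y-q}\psi|\ge2^{-j-1}\beta$ for all $q$.
\end{proof}

\begin{theorem}[No order beyond $d+2$]\label{t:barrier}
There is $K_0=K_0(M)$ with the following property. Let $0<\eta\le\gamma/4$. Every $(h,\gamma)$-mesh can be changed, by moving each point by at most $\eta h$, into a $(2h,\gamma/4)$-mesh $\tilde X$ such that:
\begin{enumerate}
\item $E_m(\tilde X)\ge ch^{d+2}$ for each $m\ge d$;
\item for each $K\ge K_0$, some $f\in V_K$ with $\|f\|_{L^\infty}\le Ch^{d+2}$ satisfies $\|f+\delta-f_q\|_{L^\infty}\ge ch^{d+2}$ for all $\delta$ and $q$.
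\end{enumerate}
If $j\le\sqrt N$ points of $\tilde X$ are then moved arbitrarily, both lower bounds persist with the factor $2^{-j}$.
\end{theorem}

\begin{proof}
Morse functions form a nonempty open subset of $C^2(M)$, and $\bigcup_KV_K$ is dense in $C^2(M)$. So some $V_{K_0}$ contains a Morse function $\psi$, which we may take to have mean zero. By compactness, $|\nabla\psi|+|\nabla^2\psi|\ge c$.

On a small ball of radius $\rho$, the quadratic Taylor polynomial of $\psi$ therefore oscillates by at least $c\rho^2$, while the Taylor remainder is $O(\rho^3)$. Hence $\psi(B(x,\eta h))$ is an interval of length at least $\beta=c\eta^2h^2$. Move each mesh point $x$ within this ball to a point where $\psi\in\beta\Z$, and apply Lemma~\ref{l:barrier}.
\end{proof}

\subsection{Switches}

From now on $X$ is an $(h,\gamma)$-mesh. To cancel the remainder we keep some points out of the recursion. Given $m$, let $L$ be the constant of Proposition~\ref{p:scheme} for $(4h,\gamma/4)$-meshes. The \emph{reserve} $X'$ is a maximal $10Lh$-separated subset of $X$. It is an $(h',1/2)$-mesh with $h'=(10L+1)h$.

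For each $Z\subset X'$, the set $X\setminus Z$ is a $(4h,\gamma/4)$-mesh. Indeed, every ball of radius $4h$ contains at least two points of $X$ and at most one point of $X'$.

A \emph{switch} is a vector $z$ of mass zero with entries in $\{0,\pm1\}$. On its support we will use either $z$ or $-z$ as the bits.

\begin{lemma}\label{l:switch}
Let $z_1,\dots,z_n$ be switches with disjoint supports in $X'$, and let $y$ be balanced. There is a vector $r$ of mass zero, supported in $B(p,4Lh)$ and with $\|r\|_{\ell^1}\le C$, such that for each $\sigma\in\{\pm1\}^n$ some $q\in\{\pm1\}^X$ satisfies
\[
\Big\|y-q-\Big(r-\sum_i\sigma_iz_i\Big)\Big\|_{-m}\le Ch^{m-d}.
\]
This remains true if the points in the supports have first been moved by at most $\gamma h/4$.
\end{lemma}

\begin{proof}
The union $Z$ of the supports has even cardinality. A ball of radius $4Lh$ contains at most one of its points, also after the moves. Apply Proposition~\ref{p:scheme} to $Y=X\setminus Z$ with the inputs $y|_Y$ and $e=y|_Z$, and set $q|_Z=\sum_i\sigma_iz_i$.
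\end{proof}

The signs will come from the next lemma. Its proof uses the Fourier method for existence problems \cite{KLP,HR}, and the level set argument from small ball estimates \cite{Hal,RV}.

\begin{lemma}\label{l:signs}
For each $k\ge1$ there is $A=A(k)$ with the following property. Let $G>0$ and $T\ge1/G$, and let $a_1,\dots,a_n\in\R^k$ have length at most $G$. Suppose that
\begin{equation}\label{hyp}
\Phi(\xi):=\sum_i\dz{\xi\cdot a_i}^2\ge A\log\frac{2T}{|\xi|}\qquad\text{whenever }\frac1{4G}\le|\xi|\le T.
\end{equation}
Then for each $b$ with $|b|\le G$ there are signs $\sigma_i$ such that $|b-\sum_i\sigma_ia_i|\le A/T$.
\end{lemma}

\begin{proof}
In this proof $c,C$ depend only on $k$. Let $g\ge0$ be smooth, even, and positive exactly on $\{|\xi|<1/2\}$. Put $F(x)=(A_0^2-|x|^2)\check g(x)^2$. Its Fourier transform
\[
\widehat F=A_0^2\,g*g+(2\pi)^{-2}\Delta(g*g)
\]
is even and supported in the unit ball. Fix $A_0$ so that $\widehat F\ge1$ on $\{|\xi|\le1/4\}$. For independent uniform signs and $S=\frac12(\sum_i\sigma_ia_i-b)$,
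\begin{equation}\label{four}
T^k\,\mathbb EF(TS)=\int_{|\xi|\le T}\widehat F(\xi/T)\cos(\pi\xi\cdot b)\prod_i\cos(\pi\xi\cdot a_i)\,d\xi .
\end{equation}
It suffices to show that this is positive for large $A$. Some choice of signs then has $|S|<A_0/T$, and we may assume $A\ge2A_0$.

On $U=\{|\xi|\le1/(4G)\}$, the function $\Phi$ equals the quadratic form $\Theta(\xi)=\sum_i(\xi\cdot a_i)^2$. By \eqref{hyp}, $\Theta>1$ on $\partial U$. So $\{\Theta\le1\}$ is an ellipsoid inside $U$, whose volume we call $v$. Since $\cos u\ge e^{-u^2}$ for $|u|\le\pi/4$, the integrand is at least $2^{-1/2}e^{-\pi^2\Theta}$ on $U$. Thus $U$ contributes at least $cv$.

Outside $U$ the integrand is at most $Ce^{-\Phi}$ in modulus. Let $\Omega_t=\{\xi\notin U:|\xi|\le T,\ \Phi(\xi)\le t\}$. This set is empty for $t<A\log2$. If $\xi\ne\xi'$ lie in $\Omega_t$ and $|\xi-\xi'|\le Te^{-4t/A}$, then
\[
\Phi(\xi-\xi')\le4t<A\log\frac{2T}{|\xi-\xi'|}.
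\]
By \eqref{hyp} this forces $\xi-\xi'\in U$, and so $\Theta(\xi-\xi')\le4t$. Covering the ball of radius $T$ by $Ce^{4kt/A}$ sets of diameter $Te^{-4t/A}$, we obtain $|\Omega_t|\le Ce^{4kt/A}t^{k/2}v$. For $A\ge8k$, the complement of $U$ therefore contributes at most
\[
C\int_0^\infty e^{-t}|\Omega_t|\,dt\le Cv\int_{A\log2}^\infty t^{k/2}e^{-t/2}\,dt
\]
in modulus. For large $A$ this is less than $cv$, so \eqref{four} is positive.
\end{proof}

\subsection{Order $d+2$ for a fixed bandwidth}

\begin{theorem}[Optimal rate for fixed bandwidth]\label{t:fixed}
Fix $K$. For every $(h,\gamma)$-mesh and every balanced $y$ there is $q\in\{\pm1\}^X$ with $\|f_y-f_q\|_{L^\infty}\le Ch^{d+2}$. In particular, for each admissible $f\in V_K$ there are $|\delta|\le1/N$ and $q$ with
\[
\|f+\delta-f_q\|_{L^\infty}\le CN^{-(d+2)/d}.
\]
\end{theorem}

\begin{proof}
Take $m=d+2$. Let $V$ be the space of functions of mean zero in $V_K$, with the $L^2$ norm $|\cdot|$. We may assume $V\neq\{0\}$, since otherwise any $q$ with the mass of $y$ will do. For a measure $u$ of mass zero, $\Pi u=\sum_xu_x\varphi^K(\cdot,x)$ lies in $V$, and $\psi\cdot\Pi u=\ip u\psi$ for $\psi\in V$.

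Choose a maximal $30dh'$-separated set of centers $o\in M$, and an orthonormal basis $v_1,\dots,v_d$ at each center. Pick $x^\pm_{o,j}\in X'$ within $h'$ of $\exp_o(\pm10dh'v_j)$. The switches $z_{o,j}=[x^+_{o,j}]-[x^-_{o,j}]$ have disjoint supports. In normal coordinates at $o$, the difference $x^+_{o,j}-x^-_{o,j}$ is within $4h'$ of $20dh'v_j$. All norms on $V$ are equivalent, so Taylor's formula gives
\begin{equation}\label{pairs}
ch|\nabla\psi(o)|-Ch^2|\psi|\le\max_j|\ip{z_{o,j}}\psi|\le Ch|\nabla\psi(o)|+Ch^2|\psi|,\qquad\psi\in V.
\end{equation}

Let $r$ be given by Lemma~\ref{l:switch}. The vectors $\Pi z_{o,j}$ and $\Pi r$ have length at most $G=Ch$. We check \eqref{hyp} for the vectors $\Pi z_{o,j}$ and $T=\tau h^{-2}$, with a small constant $\tau$.

Let $1/(4G)\le|\psi|\le T$. Then $\max|\nabla\psi|\ge c/h$. On the other hand, $\nabla\psi$ vanishes at a maximum of $\psi$. Since $M$ is connected, for each small constant $\kappa>0$ there is a point where $|\nabla\psi|=\kappa/h$. The function $|\nabla\psi|$ is $C|\psi|$-Lipschitz. It therefore stays between $\kappa/(2h)$ and $2\kappa/h$ on a ball of radius $\rho=c\kappa/(h|\psi|)$. Note that $c\kappa h/\tau\le\rho\le C\kappa$.

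Fix $\kappa$ small, and then take $\tau$ small. The ball contains at least $c(\rho/h)^d$ centers. By \eqref{pairs}, each of them has a switch with $c\kappa\le|\ip{z_{o,j}}\psi|\le1/2$. Hence
\[
\Phi(\psi)\ge c\kappa^{d+2}\tau^{-d}\Big(\frac T{|\psi|}\Big)^d\ge A\log\frac{2T}{|\psi|}
\]
if $\tau$ is small enough. Lemma~\ref{l:signs} gives signs with $|\Pi(r-\sum\sigma_{o,j}z_{o,j})|\le Ch^2$. Testing the estimate of Lemma~\ref{l:switch} against $\varphi^K(t,\cdot)$ now yields $N|f_y(t)-f_q(t)|\le Ch^2$.
\end{proof}

The proof uses only that $V_K$ is a finite-dimensional space of smooth functions containing the constants.

\subsection{Order $d+2$ for all bandwidths at once}

The previous proof flips about $N$ pairs of bits and has no control of their effect outside $V_K$. To control all smooth test functions, we need a few switches, each of which is close to a dipole at $p$. To apply Lemma~\ref{l:signs}, we must exclude that these dipoles all lie near a family of parallel hyperplanes $\{a:\xi\cdot a\in\Z\}$. We will show that such a $\xi$ would extend to a function on a mesh that is almost integer-valued and almost affine, which the maximum principle forbids.

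We need a variant of Hyers' theorem on approximately additive maps \cite{Hy}.

\begin{lemma}\label{l:hyers}
Let $0<\theta\le1/10$ and $\chi:[-1,1]\to\R$. Suppose that $\dz{\chi(t)}\le\theta$ for all $t$ near $0$, and that $\dz{\chi(t)+\chi(t')-\chi(t+t')}\le\theta$ whenever $t,t',t+t'\in[-1,1]$. Then there is $\beta\in\R$ with $\dz{\chi(t)-\beta t}\le10\theta$ for all $t$.
\end{lemma}

\begin{proof}
Choose $n$ such that $\dz{\chi(t)}\le\theta$ for $|t|\le1/n$. There are real numbers $\chi_j\in\chi(j/n)+\Z$, $0\le j\le n$, with $|\chi_0|\le\theta$ and $|\chi_{j+1}-\chi_j|\le2\theta$. The quantity $\chi_i+\chi_j-\chi_{i+j}$ is within $\theta$ of an integer. It equals $\chi_0$ for $i=0$ and changes by at most $4\theta$ when $i$ increases by one. So its modulus is always at most $\theta$.

Let $\beta=\chi_n$ and $D_j=\chi_j-\beta j/n$, and let $D=|D_j|$ be maximal. Since $D_n=0$, the index $i=\min(j,n-j)$ satisfies $|D_i|\ge D-\theta$. Then $D\ge|D_{2i}|\ge2D-3\theta$, so $D\le3\theta$. Also $|\beta|/n\le3\theta$. Writing $t\in[0,1]$ as $j/n+t'$ with $0\le t'\le1/n$, we get $\dz{\chi(t)-\beta t}\le8\theta$. For negative $t$, use $\dz{\chi(t)+\chi(-t)}\le2\theta$.
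\end{proof}

\begin{proposition}[Existence of dipole switches]\label{p:detect}
There are constants $C_0,\varepsilon>0$ with the following property. Let $Y_0,\dots,Y_{d+3}$ be disjoint $(\ell,1/4)$-meshes, and let $\xi\in T_pM$ satisfy $|\xi|\ge1/(4C_0\ell)$. Then there are a switch $z$ on $\bigcup_iY_i$ and a vector $a\in T_pM$ such that
\begin{equation}\label{good}
|a|\le C_0\ell,\qquad\|z-\partial_a\|_{-(d+2)}\le C_0\ell^2,
\end{equation}
and $\dz{\xi\cdot a}>\varepsilon$.
\end{proposition}

\begin{proof}
Write $\|\cdot\|$ for $\|\cdot\|_{-(d+2)}$. No constant below depends on $\varepsilon$. Let $\mathcal M$ be the set of finitely supported measures $e$ of mass zero with $\|e\|_{\ell^1}\le2$. By \eqref{sob} there is $C_1$ such that
\begin{equation}\label{local}
\Big|\ip e\varphi-d\varphi_x\Big(\sum_{x'}e_{x'}\exp_x^{-1}x'\Big)\Big|\le C_1\ell^2\|\varphi\|_{W^{d+2}}
\end{equation}
whenever $e\in\mathcal M$ is supported in $B(x,6\ell)$.

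\emph{Step 1: transport to $p$.} Let $e\in\mathcal M$ and $1\le i\le d+3$, and let $\kappa\in\{0,1\}$ be the parity of $|Y_i|$. Run the scheme of order $d+2$ on $Y_i$ with $y=0$, once for the measure $2e+\kappa[p]$ and once for $\kappa[p]$. Half the difference of the two outputs is a switch $z_i(e)$ on $Y_i$. By Proposition~\ref{p:scheme} and \eqref{dip}, there is $a_i(e)\in T_pM$ with
\[
|a_i(e)|\le C\ell,\qquad\|e-z_i(e)-\partial_{a_i(e)}\|\le C\ell^2.
\]
These maps need not be linear or continuous in $e$.

Now let $I\subset\{1,\dots,d+3\}$ and $e_i\in\mathcal M$ for $i\in I$. Let $z_0$ be a switch on $Y_0$, possibly zero, and suppose that
\begin{equation}\label{rel}
|a_0|\le6\ell,\qquad\Big\|\sum_{i\in I}e_i-z_0-\partial_{a_0}\Big\|\le C_1\ell^2 .
\end{equation}
The meshes are disjoint, so $z=z_0-\sum_Iz_i(e_i)$ is a switch. Together with $a=\sum_Ia_i(e_i)-a_0$ it satisfies \eqref{good} for a constant $C_0$, which we now fix.

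Assume that the conclusion fails for $\xi$. With $\chi_i(e)=\xi\cdot a_i(e)$, condition \eqref{rel} then implies
\[
\dz{\sum_{i\in I}\chi_i(e_i)-\xi\cdot a_0}\le\varepsilon.
\]
In particular, $\dz{\chi_i(e)+\chi_j(-e)}\le\varepsilon$ for $i\ne j$. Comparing through a third index gives $\dz{\chi_i(e)-\chi_1(e)}\le2\varepsilon$. Hence, with $\chi=\chi_1$, condition \eqref{rel} implies
\begin{equation}\label{add}
\dz{\sum_{i\in I}\chi(e_i)-\xi\cdot a_0}\le C\varepsilon .
\end{equation}

\emph{Step 2: a real function on $Y_0$.} For $x\in Y_0$ let $e^x=[x]-[p]$. Apply \eqref{add} to pairs and triples of multiples of $e^x$ that sum to zero, and to a single multiple so small that \eqref{rel} holds with $z_0=0$, $a_0=0$. This shows that $t\mapsto\chi(te^x)$ satisfies the hypotheses of Lemma~\ref{l:hyers} with $\theta=C\varepsilon$. So there is $\Psi(x)\in\R$ with
\begin{equation}\label{Psi}
\dz{\chi(te^x)-t\Psi(x)}\le C\varepsilon,\qquad|t|\le1.
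\end{equation}
We derive three properties of $\Psi$ from \eqref{add} and \eqref{Psi}. In the last two we use the following fact: if $\dz{t\beta}\le\theta<1/2$ for all $t\in[0,1]$, then $|\beta|\le\theta$.

(a) For $x,x'\in Y_0$, the measure $e^x-e^{x'}$ is a switch $z_0$ on $Y_0$. Hence $\dz{\Psi(x)-\Psi(x')}\le C\varepsilon$.

(b) For $x\in Y_0\cap B(p,6\ell)$ and $t\in[0,1]$, the measure $te^x$ satisfies \eqref{rel} with $a_0=t\exp_p^{-1}x$, by \eqref{local}. Hence $|\Psi(x)-\xi\cdot\exp_p^{-1}x|\le C\varepsilon$.

(c) Let $x,x'\in Y_0$ be at most $2\ell$ apart, and put $v=-\exp_x^{-1}x'$. For each unit vector $w$, some point of $Y_0\cap B(x,6\ell)$ has normal coordinates within $2\ell$ of $v+3\ell w$. So no hyperplane separates $v$ from $\exp_x^{-1}(Y_0\cap B(x,6\ell))$. By Carath\'eodory's theorem, $v=\sum_{j=1}^{d+1}\alpha_j\exp_x^{-1}x_j$ is a convex combination with $x_j\in Y_0\cap B(x,6\ell)$. The measure
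\[
u=\tfrac12e^{x'}+\tfrac12\sum_j\alpha_je^{x_j}-e^x=\tfrac12[x']+\tfrac12\sum_j\alpha_j[x_j]-[x]
\]
has $\|u\|\le C_1\ell^2$ by \eqref{local}. Applying \eqref{add} to the $d+3$ summands of $tu$, for all $t\in[0,1]$, gives
\[
\Big|\tfrac12\Psi(x')+\tfrac12\sum_j\alpha_j\Psi(x_j)-\Psi(x)\Big|\le C\varepsilon .
\]

\emph{Step 3: the maximum principle.} By (a), $\Psi$ differs by at most $C\varepsilon$ from a constant plus an integer-valued function $\nu$. Suppose $\nu$ is maximal at $x$, and $x'\in Y_0$ is within $2\ell$ of $x$. Then (c) gives $\nu(x')\ge\nu(x)-C\varepsilon$, so $\nu(x')=\nu(x)$ if $\varepsilon$ is small. Since $M$ is connected, any two points of $Y_0$ are joined by such steps. Thus $\nu$ is constant, and $\Psi$ oscillates by at most $C\varepsilon$.

Finally, apply (b) to points of $Y_0$ within $\ell$ of $\exp_p(\pm5\ell\xi/|\xi|)$. This gives $6\ell|\xi|\le C\varepsilon$, which contradicts $|\xi|\ge1/(4C_0\ell)$ for small $\varepsilon$.
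\end{proof}

\begin{theorem}[Order $d+2$ up to logarithms]\label{t:main}
Every $(h,\gamma)$-mesh satisfies
\[
E_{d+2}(X)\le Ch^{d+2}(\log N)^{4+8/d}.
\]
The bits are obtained from one pass of \eqref{scheme} and the setting of $O(\log^4N)$ switches. The switches do not depend on the input.
\end{theorem}

\begin{proof}
Take $m=d+2$ and put
\[
J=\lceil(d+1)\log_2(1/h)\rceil,\qquad R=\lceil C_2J^3\rceil,\qquad n=RJ,\qquad\ell=C_3n^{1/d}h,
\]
with large constants $C_2,C_3$. Choose a maximal $\ell/2$-separated subset of $M$. The ball of radius $\ell/8$ around each of its points contains at least $(d+4)n$ points of $X'$. Taking one point from each ball at a time, we obtain $(d+4)n$ disjoint $(\ell,1/4)$-meshes in $X'$. We arrange them in $n$ groups of $d+4$. Let
\[
G=C_0\ell,\qquad T=\ell^{-2},\qquad\Omega=\{\xi\in T_pM:1/(4G)\le|\xi|\le T\}.
\]

We construct switches in $R$ rounds. Suppose that $(z_i,a_i)$, $i<j$, have been chosen in the current round. Look for $\xi_j\in\Omega$ with
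\[
\dz{\xi_j\cdot a_i}\le\frac{\varepsilon}{2J}\qquad\text{for all }i<j.
\]
If there is none, the round ends. Otherwise apply Proposition~\ref{p:detect} to $\xi_j$ and an unused group, and obtain $(z_j,a_j)$.

No round produces $J$ switches. We show this by counting subset sums, as one does for dissociated sets \cite{TV}. Suppose that $\xi_1,\dots,\xi_J$ were found. The difference of two sums over distinct subsets has the form $\zeta=\pm\xi_i+\sum_{j>i}\beta_j\xi_j$ with $\beta_j\in\{0,\pm1\}$. Then $\dz{\zeta\cdot a_i}\ge\varepsilon/2$, so $|\zeta|\ge\varepsilon/(2G)$. All $2^J$ sums lie in the ball of radius $JT$. Comparing volumes gives
\[
h^{-d-1}\le2^J\le(1+4JTG/\varepsilon)^d\le C(J/h)^d,
\]
which is false for small $h$.

The $R$ rounds therefore use at most $n$ groups. For each $\xi\in\Omega$, every round contains a vector $a_i$ with $\dz{\xi\cdot a_i}>\varepsilon/(2J)$. Summing over all rounds,
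\[
\Phi(\xi)\ge\frac{R\varepsilon^2}{4J^2}\ge A\log(8GT)\ge A\log\frac{2T}{|\xi|}
\]
if $C_2$ is large. Thus \eqref{hyp} holds.

Given a balanced $y$, take $r$ from Lemma~\ref{l:switch}. Since $|a(r)|\le Ch\le G$, Lemma~\ref{l:signs} gives signs with $|a(r)-\sum_i\sigma_ia_i|\le A\ell^2$. By \eqref{dip} at scale $4h$ and by \eqref{good},
\[
\Big\|r-\sum_i\sigma_iz_i\Big\|_{-(d+2)}\le Ch^2+C\ell^2+nC_0\ell^2\le CJ^{4+8/d}h^2 .
\]
Insert this in Lemma~\ref{l:switch} and divide by $N$.
\end{proof}

\subsection{Higher orders after moving few points}

If a few points may be moved, switches with prescribed moments can be built. In this subsection we work in normal coordinates at $p$. We let $\mathcal P$ be the space of polynomials of degree less than $m$, of dimension $s$. We fix $m\ge d+2$ and $0<\eta\le\gamma/4$.

\begin{lemma}\label{l:gadget}
There is $c_*>0$ such that the following holds for each sufficiently large constant $H$. Let $B$ be a coordinate ball of radius $Hh$ near $p$. Let $\Lambda$ be a linear functional on $\mathcal P$ with
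\[
\Lambda(1)=0,\qquad|\Lambda(P)|\le c_*H^{-1/2}\sup_B|P|.
\]
After moving points of $X'\cap B$ within $B$ by at most $\eta h$, there is a switch $z$ on these points with $\ip zP=\Lambda(P)$ for all $P\in\mathcal P$. Only points in the support of $z$ are moved.
\end{lemma}

\begin{proof}
Rescale $B$ to the unit ball. The \emph{moment vector} of a switch is the list of its values on the monomials $v^\alpha$, $1\le|\alpha|<m$. Fix disjoint closed balls $U_1,\dots,U_s$ in $\frac12B$ such that no nonzero $P\in\mathcal P$ has a zero in each of them. Small balls around a unisolvent set have this property. Each $U_i$ contains at least $k^2$ reserve points, where $k=\lfloor cH^{1/2}\rfloor$. From these we form $k$ groups of $k$ points.

For each of the $2^k$ subsets of a group, list the sums of all monomials of degree less than $m$. These lists lie in $[-k,k]^s$. By the pigeonhole principle, two of them differ by at most $Ck2^{-k/s}<1$ in each coordinate. The two subsets then have equal size. Their difference is a nonzero switch with moment vector $O(k2^{-k/s})$. Adding one such switch from each $U_i$ at a time, we obtain $k$ switches with disjoint supports. Each has moment vector $O(k2^{-k/s})$, and its support contains a point $v_i\in U_i$ for every $i$.

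Consider the moment vector of one of these switches as a function of $(v_1,\dots,v_s)$. Its differential is onto. Otherwise the gradient of some nonconstant $P\in\mathcal P$ would vanish at all $v_i$, contrary to the choice of the $U_i$. By compactness, the differential has a right inverse bounded independently of $H$. The second derivatives are bounded as well. By the inverse function theorem, moves of size at most $\eta/(2H)$ can change the moment vector by any vector of length at most $c/H$. In $M$ these are moves by at most $\eta h$.

For large $H$ we have $k2^{-k/s}\ll1/H$. So each of the $k$ switches can be given any moment vector of length at most $c/(2H)$. Their sum can then be given any moment vector of length at most $cH^{-1/2}$. For small $c_*$, this includes $(\Lambda(v^\alpha))_\alpha$.
\end{proof}

\begin{theorem}[Every order after $O(\log N)$ moves]\label{t:repair}
Let $m\ge d+2$ and $0<\eta\le\gamma/4$. In every $(h,\gamma)$-mesh one can move at most $C\log N$ points, each by at most $\eta h$, so that the resulting set $\tilde X$ satisfies
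\[
E_m(\tilde X)\le Ch^m.
\]
After a preparation that does not depend on the input, the bits are computed in $O(N)$ arithmetic operations.
\end{theorem}

\begin{proof}
Let $\rho=Hh$ with $H\ge4L$, and let $B_0=B(0,\rho)$. For $1\le|\alpha|<m$ put $\Lambda_\alpha(P)=\rho^{|\alpha|}D^\alpha P(0)/\alpha!$. Any remainder $r$ in Lemma~\ref{l:switch} satisfies
\[
\ip rP=\sum_\alpha b_\alpha\Lambda_\alpha(P)\quad(P\in\mathcal P),\qquad
b_\alpha=\sum_xr_x(x/\rho)^\alpha,\qquad|b_\alpha|\le C_4/H,
\]
with $C_4$ independent of $H$. Let $J=\lceil m\log_2(1/h)\rceil$ and $t_j=2^{-j}C_4/H$ for $1\le j\le J$.

Along a coordinate axis, choose pairwise disjoint balls $B_{\alpha,j}$ of radius $\rho$ with $B_{\alpha,j}\subset B_j^*:=B(0,3sj\rho)$. For $P\in\mathcal P$,
\begin{equation}\label{growth}
|\Lambda_\alpha(P)|\le C\sup_{B_0}|P|\le Cj^m\sup_{B_{\alpha,j}}|P|,
\end{equation}
again with constants independent of $H$. Since $j^m2^{-j}$ is bounded, we can fix $H$ so large that Lemma~\ref{l:gadget} applies to $t_j\Lambda_\alpha$ on $B_{\alpha,j}$ for all $\alpha$ and $j$. It gives switches $z_{\alpha,j}$ of bounded $\ell^1$ norm, and $O(J)$ points are moved in total.

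Given a balanced $y$, take $r$ from Lemma~\ref{l:switch}. Binary expansion gives signs with $|b_\alpha-\sum_j\sigma_{\alpha,j}t_j|\le t_J$. Let $\|\varphi\|_{W^m}\le1$. Let $P_0$ and $P_{\alpha,j}$ be the polynomials from \eqref{taylor} on $B_0$ and $B_{\alpha,j}$. Comparing both with the polynomial from \eqref{taylor} on $B_j^*$, and using \eqref{growth}, we find
\[
|\Lambda_\alpha(P_{\alpha,j}-P_0)|\le Cj^{2m}h^{m-d}.
\]
Now write
\begin{align*}
\Big\langle r-\sum_{\alpha,j}\sigma_{\alpha,j}z_{\alpha,j},\varphi\Big\rangle
={}&\ip r{\varphi-P_0}-\sum_{\alpha,j}\sigma_{\alpha,j}\ip{z_{\alpha,j}}{\varphi-P_{\alpha,j}}\\
&-\sum_{\alpha,j}\sigma_{\alpha,j}t_j\Lambda_\alpha(P_{\alpha,j}-P_0)
+\sum_\alpha\Big(b_\alpha-\sum_j\sigma_{\alpha,j}t_j\Big)\Lambda_\alpha(P_0).
\end{align*}
The first two terms are $O(h^{m-d})$ by \eqref{taylor} and the disjointness of the balls. The third is $O(h^{m-d})$ because $\sum_jj^{2m}2^{-j}$ converges. The fourth is $O(2^{-J})=O(h^m)$, since $P_0$ is bounded on $B_0$ by \eqref{sob} and \eqref{taylor}. Lemma~\ref{l:switch} now gives the estimate. The encoding consists of one pass of \eqref{scheme} and the binary expansions.
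\end{proof}

For $m>d+2$ the number of moves cannot be reduced to $o(\log N)$. On the meshes of Theorem~\ref{t:barrier}, reaching $E_m\le Ch^m$ requires moving at least $\frac{m-d-2}{d}\log_2N-O(1)$ points, however far they are moved.

\section{Examples}

\emph{The sphere.} Let $M$ be the unit sphere in $\R^3$ and let $\psi$ be the height function, a spherical harmonic of degree one. Consider three standard families, as defined in \cite{HMS}:
\begin{itemize}
\item the generalized spiral points, with heights $1-(2i-1)/N$;
\item the Fibonacci points, with $N$ odd and heights $2i/N$;
\item the HEALPix points, with $N=12k^2$ and heights $\pm(1-\frac{i^2}{3k^2})$ and $\pm(\frac43-\frac{2i}{3k})$.
\end{itemize}
In all three cases $\psi(X)\subset N^{-1}\Z$. All three families are meshes with $h\asymp N^{-1/2}$ and fixed $\gamma$ \cite[Theorem 1, Propositions 2 and 4]{HMS}. For each fixed $K\ge\sqrt2$, Lemma~\ref{l:barrier} and Theorem~\ref{t:fixed} therefore give
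\[
cN^{-2}\le\sup_{f\text{ admissible}}\ \min_{\delta,\,q}\|f+\delta-f_q\|_{L^\infty}\le CN^{-2}.
\]
By Theorem~\ref{t:repair}, the rate improves to any prescribed negative power of $N$ after $O(\log N)$ of these points are slightly moved.

\emph{The torus.} The spatially uniform rank-one lattices of \cite{KL} are meshes. For fixed bandwidth and after a constant update, the bound $O(N^{-1})$ obtained there improves to $O(N^{-3/2})$ in linear time by Theorem~\ref{t:basic}, and to $O(N^{-2})$ by Theorem~\ref{t:fixed}. The sampling points are unchanged.

\emph{The circle.} For fixed bandwidth, Theorem~\ref{t:fixed} gives the error $O(N^{-3})$ with a constant update, for all quasi-uniform samples. By Theorem~\ref{t:barrier}, this is optimal for some samples that deviate from the equispaced ones by at most $\eta h$. We make no claim of optimality for the equispaced samples themselves, or for the lattices of \cite{KL}.

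\section{Conclusions and future work}

For one-bit quantization with a constant update on arbitrary quasi-uniform samples of a closed connected manifold, the critical order is $d+2$. It depends on the manifold only through its dimension. The obstruction to higher orders is arithmetic, and logarithmically many moved points remove it.

For fixed bandwidth our upper and lower bounds match. For bits that serve all bandwidths they differ by a power of $\log N$, and we do not know whether this factor in Theorem~\ref{t:main} is necessary. The signs in Theorems~\ref{t:fixed} and~\ref{t:main} come from an existence argument, and a fast rule for finding them would be useful. Finally, the blocks in \eqref{scheme} have bounded but possibly large size, so an implementation for surface printing will require a study of the constants.

\begin{thebibliography}{99}

\bibitem{BF} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.}, 3(1):1--8, 1981.

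\bibitem{BS} S.~C. Brenner and L.~R. Scott. \emph{The Mathematical Theory of Finite Element Methods}. Springer, third edition, 2008.

\bibitem{DD} I.~Daubechies and R.~DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable Sigma-Delta modulators of arbitrary order. \emph{Ann. Math.}, 158(2):679--710, 2003.

\bibitem{DGK} P.~Deift, C.~S. G\"unt\"urk, and F.~Krahmer. An optimal family of exponentially accurate one-bit Sigma-Delta quantization schemes. \emph{Comm. Pure Appl. Math.}, 64(7):883--919, 2011.

\bibitem{GKK3} O.~Graf, F.~Krahmer, and S.~Krause-Solberg. Higher order 1-bit Sigma-Delta modulation on a circle. In \emph{Proc. SampTA}, 2019.

\bibitem{GKK} O.~Graf, F.~Krahmer, and S.~Krause-Solberg. One-bit Sigma-Delta modulation on the circle. arXiv:1911.07647, 2019; \emph{Adv. Comput. Math.}, 49, 2023.

\bibitem{Gun} C.~S. G\"unt\"urk. One-bit Sigma-Delta quantization with exponential accuracy. \emph{Comm. Pure Appl. Math.}, 56(11):1608--1630, 2003.

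\bibitem{Hal} G.~Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.}, 8:197--211, 1977.

\bibitem{HMS} D.~P. Hardin, T.~Michaels, and E.~B. Saff. A comparison of popular point configurations on $\mathbb S^2$. arXiv:1607.04590, 2016.

\bibitem{HR} R.~Hoberg and T.~Rothvoss. A Fourier-analytic approach for the discrepancy of random set systems. In \emph{Proc. SODA}, 2019.

\bibitem{Hy} D.~H. Hyers. On the stability of the linear functional equation. \emph{Proc. Natl. Acad. Sci. USA}, 27:222--224, 1941.

\bibitem{KL} F.~Krahmer and A.~Lupoli. Towards digital halftoning on closed manifolds: an error diffusion scheme for the 2D torus based on Sigma-Delta quantization along the rank-one lattice. arXiv:2609.17276, 2026.

\bibitem{KV} F.~Krahmer and A.~Veselovska. Enhanced digital halftoning via weighted Sigma-Delta modulation. \emph{SIAM J. Imaging Sci.}, 16(3):1727--1761, 2023.

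\bibitem{KLP} G.~Kuperberg, S.~Lovett, and R.~Peled. Probabilistic existence of regular combinatorial structures. \emph{Geom. Funct. Anal.}, 27:919--972, 2017.

\bibitem{LPY} M.~Lammers, A.~M. Powell, and \"O.~Y{\i}lmaz. Alternative dual frames for digital-to-analog conversion in Sigma-Delta quantization. \emph{Adv. Comput. Math.}, 32:73--102, 2010.

\bibitem{MS} J.~Maly and R.~Saab. A simple approach for quantizing neural networks. \emph{Appl. Comput. Harmon. Anal.}, 66:138--150, 2023.

\bibitem{MV} J.~Maly and A.~Veselovska. Reliable one-bit quantization of bandlimited graph data via single-shot noise shaping. arXiv:2602.08669, 2026.

\bibitem{RV} M.~Rudelson and R.~Vershynin. Smallest singular value of a random rectangular matrix. \emph{Comm. Pure Appl. Math.}, 62(12):1707--1739, 2009.

\bibitem{TV} T.~Tao and V.~Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.

\end{thebibliography}
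\end{document}
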